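# A CHARACTERIZATION OF THE PRODUCT-STABLE INCREMENT HYPOTHESES THAT GIVE THE MULTIPLIER RULE IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For finitely many equality constraints, the multiplier rule requires only continuity near the optimum and differentiability at it. For a constraint with values in a Banach space, the standard assumption is strong Fréchet differentiability.

We determine exactly how far this assumption can be weakened, among hypotheses that bound the increments of the nonlinear remainder up to a constant factor, are stable under finite Cartesian products, and allow the function $s^2$. Such a hypothesis gives the multiplier rule for all linear parts with closed range if and only if its remainders satisfy three explicit conditions. The principal one replaces "every pair of points" in the definition of strong differentiability by "the best pair in every infinite sequence".

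Necessity rests on a converse to Darbo's fixed point theorem, valid up to an absolute constant for the seventh Cartesian power of a mapping.

## INTRODUCTION

Equality constraints enter the Dubovitskiy–Milyutin formalism [1] in two ways. If their range is finite dimensional, Brouwer's theorem applies, and continuity together with differentiability at one point is enough (Halkin [2]). If it is a Banach space, one uses the iteration of Lyusternik and Graves [3,4], for which Rigby [5] requires strong Fréchet differentiability. Neither result contains the other. This raises the question of what a unified theory has to assume.

We answer the question for the class of hypotheses described in Section 1. Theorem 1 is a multiplier rule covering both kinds of constraint. Our main result, Theorems 2 and 3, is its converse: from *any* remainder that violates the assumptions, fourteen copies and a Lipschitz coupling produce a problem in which the rule fails. Theorem 4 is the fixed point result behind this. Theorem 5 shows that, for remainders applied pointwise to continuous functions, Rigby's assumption is necessary even when the coupling is linear.

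Earlier work and the limits of the characterization are discussed in Section 5.

## 1. FORMULATION OF THE BASIC PROBLEM

Let $X$, $Y_3$ be real Banach spaces and $Y_1$, $Y_2$ real Hausdorff linear topological spaces. Let $C\subseteq Y_1$ and $S\subseteq Y_2$ be convex cones with non-empty interiors, $C\ne Y_1$. Given mappings $F,G,H$ of $X$ into $Y_1,Y_2,Y_3$, a set $Q\subseteq X$ and $e\in Y_3$, put
$$\Omega=\{z\in Q;\ G(z)\in S,\ H(z)=e\}.$$
A point $x\in\Omega$ is *locally optimal* if it has a neighbourhood in which no $z\in\Omega$ satisfies $F(z)-F(x)\in C\setminus\{0\}$.

We write
$$H(x+h)=e+Ah+r(h),\tag{1}$$
where $A:X\to Y_3$ is linear and continuous. The sense in which $A$ approximates $H$ is expressed by a hypothesis on $r$. For example, $H$ is *strongly F-differentiable* at $x$ if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\|r(h)-r(k)\|\le\varepsilon\|h-k\|\qquad(h,k\in B_\delta).\tag{2}$$
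Here $B_\delta$ is the closed ball of radius $\delta$ about $0$.

A *remainder* is any mapping $r$ of a neighbourhood of $0$ in a Banach space into a Banach space, with $r(0)=0$. Remainders that agree near $0$ are identified. Products of spaces carry the maximum metric, and $r^n(h_1,\dots,h_n)=(r(h_1),\dots,r(h_n))$.

An *increment hypothesis* is a class $\mathcal R$ of remainders with the following properties.

(R1) The real function $s\mapsto s^2$ belongs to $\mathcal R$.

(R2) If $r_1,r_2\in\mathcal R$, then $(h_1,h_2)\mapsto(r_1(h_1),r_2(h_2))$ belongs to $\mathcal R$.

(R3) Suppose that $r\in\mathcal R$, that $\tilde r$ is a remainder on the same space with values in any Banach space, and that $\|\tilde r(h)-\tilde r(k)\|\le L\|r(h)-r(k)\|$ near $0$ for some $L$. Then $\tilde r\in\mathcal R$.

Thus constraints may be imposed together, and a remainder whose increments are bounded by those of an accepted one is also accepted. Condition (2) is an increment hypothesis. So is $r(h)=o(\|h\|)$, alone or combined with continuity, Lipschitz continuity, relative compactness of the range, or finite dimensionality of the domain.

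**Basic Problem**

Find all increment hypotheses under which the multiplier rule holds.

## 2. BASIC THEORY

We use the terminology of [5].

- $N(x,Q)$ consists of those $h$ for which $x+tk\in Q$ whenever $t>0$ is small and $k$ is near $h$.
- $M(x,Q)$ consists of the limits of sequences $h_j$ with $x+t_jh_j\in Q$ for some $t_j\to0^+$.
- $C^+$ is the cone of continuous linear functionals non-negative on $C$.
- $T$ is *$C$-convex* if $T(th+(1-t)k)-tT(h)-(1-t)T(k)\in C$ for all $h,k$ and $0<t<1$.
- $T$ is *strongly G-differentiable* at $x$ if, for each $h$, the quotient $(T(x+tk)-T(x))/t$ has a limit $DT(x,h)$ as $t\to0^+$, $k\to h$.

A strong G-differential is continuous in $h$. Indeed, the quotient lies in a given closed neighbourhood of $DT(x,h)$ for all small $t$ and all $k$ near $h$, and we may let $t\to0$.

**2.1** A remainder $r$ is called *admissible* if it satisfies the following conditions.

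(A1) $r$ is continuous on some ball $B_\delta$.

(A2) For every $\varepsilon>0$ there is $\delta>0$ such that every infinite sequence $(h_i)$ in $B_\delta$ satisfies
$$\inf_{i\ne j}\|r(h_i)-r(h_j)\|\le\varepsilon\sup_{i,j}\|h_i-h_j\|.$$

(A3) $\displaystyle\liminf_{\rho\to0^+}\ \rho^{-1}\sup_{h\in B_\rho}\|r(h)\|=0$.

If $K$ is a closed convex cone, *admissible on $K$* means the same with all balls intersected with $K$. We denote by $\mathcal R_0$ the class of admissible remainders with $r(h)=o(\|h\|)$.

For a subset $E$ of a metric space, Kuratowski's measure $\alpha(E)\in[0,\infty]$ is the infimum of those $d$ for which $E$ is a finite union of sets of diameter at most $d$. We need its standard properties [6]:

- It is monotone, and an $L$-Lipschitz mapping multiplies it by at most $L$.
- $\alpha(E_1\times E_2)\le\max\{\alpha(E_1),\alpha(E_2)\}$.
- In a Banach space it is subadditive, and unchanged by passing to the closed convex hull.
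- In a Banach space, a decreasing sequence of non-empty closed sets with $\alpha\to0$ has a non-empty compact intersection.

**Proposition 1**

Condition (A2) is equivalent to

(A2′) for every $\varepsilon>0$ there is $\delta>0$ such that $\alpha(r(E))\le\varepsilon\alpha(E)$ for all $E\subseteq B_\delta$.

**Proof**

We first record an observation, valid for any mapping $r$ between metric spaces and any $\kappa>0$.

(∗) If $\alpha(r(E))>\kappa\alpha(E)$, then for some $c>0$ the set $E$ contains an infinite sequence of diameter at most $2c/\kappa$ whose images are at mutual distances at least $c$.

Choose $c$ with $\alpha(r(E))>2c>\kappa\alpha(E)$. Finitely many balls of radius $c$ do not cover $r(E)$, so some sequence in $E$ has images at mutual distances at least $c$. Infinitely many of its terms lie in one set of diameter at most $2c/\kappa$. This proves (∗).

Taking $\kappa=3\varepsilon$ shows that (A2) implies (A2′). For the converse, apply (A2′) to $E=\{h_i\}$. In any finite covering of $r(E)$, one set contains $r(h_i)$ for two different indices. ∎

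**Proposition 2**

The class $\mathcal R_0$ is an increment hypothesis. It contains

(a) every remainder satisfying (2);

(b) every remainder $r(h)=o(\|h\|)$ which is continuous near $0$ and maps some ball into a compact set, the last requirement being automatic if the domain or the range is finite dimensional;

(c) the mapping $r(h)=(\varphi_i(h_i))_i$ in $\ell_p$, $1\le p<\infty$, whenever the real functions $\varphi_i$ are continuous and $\sup_i|\varphi_i(t)|=o(|t|)$.

**Proof**

Properties (R1), (R3) and assertions (a), (b) follow from the definitions. Property (R2) follows from (A2′) and the estimate for $\alpha$ on products.

For (c), choose $\delta$ so that $|\varphi_i(t)|\le\varepsilon|t|$ for all $i$ and $|t|\le\delta$. Then $\|r(h)\|\le\varepsilon\|h\|$ on $B_\delta$. Let $h^n\in B_\delta$ converge coordinatewise to $h$, and let $T_m$ delete the first $m$ coordinates. By continuity of the $\varphi_i$,
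$$\limsup_n\|r(h^n)-r(h)\|\le\varepsilon\limsup_n(\|T_mh^n\|+\|T_mh\|)\le\varepsilon\limsup_n\|h^n-h\|+2\varepsilon\|T_mh\|.$$
The last term vanishes as $m\to\infty$, which gives (A1). Every sequence in $B_\delta$ of diameter $d$ has a coordinatewise convergent subsequence, and then $\|h^n-h\|\le d$. This gives (A2) with $2\varepsilon$. ∎

**2.2** If $K$ is a closed convex cone in a Banach space and a continuous linear $A$ maps $K$ onto a Banach space $Y$, the open mapping theorem for cones [7] gives $c>0$ with the following property:
$$\text{each }y\in Y\text{ equals }Az\text{ for some }z\in K\text{ with }\|z\|\le c\|y\|.\tag{3}$$
We do not assume that $A$ has a linear or Lipschitz right inverse.

**Proposition 3**

Assume (3). Let $f:K\cap B_{3c\rho}\to Y$ be continuous, with $\|f(z)\|<\rho$ for all $z$. Suppose that $\alpha(f(E))\le\kappa\alpha(E)$ for all $E$, where $12c\kappa<1$. Then $Az=f(z)$ for some $z\in K\cap B_{3c\rho}$.

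**Proof**

Write $B=B_{3c\rho}$. For each $y$, fix an element $z=l(y)$ as in (3). For countable $V\subseteq Y$, let $K(V)$ be the countable set of non-negative rational combinations of the vectors $l(v-w)$, $v,w\in V$. Put
$$V_0=\{0\},\qquad V_{n+1}=V_n\cup f(K(V_n)\cap B),\qquad V=\bigcup_nV_n.$$
The closure $D_0$ of $K(V)\cap B$ is a convex subset of $K\cap B$, and $f(D_0)\subseteq\overline V$.

Enumerate $V$, starting with $0$, and put $\varepsilon_j=2^{-j}\rho$. For $y\in f(D_0)$, let $v_j(y)$ be the first element of $V$ at distance less than $\varepsilon_j$ from $y$. Thus $v_0(y)=0$. Define
$$b(y)=\sum_{i\ge0}l\big(v_{i+1}(y)-v_i(y)\big).$$
The norms of the terms with $i\ge j$ add up to at most $3c\varepsilon_j$. Hence $b(y)\in D_0$ and $Ab(y)=y$.

We claim that
$$\alpha(b(E))\le12c\,\alpha(E)\qquad(E\subseteq f(D_0)).\tag{4}$$
This is clear if $\alpha(E)\ge\rho$. If $\alpha(E)<\varepsilon_j$, then $E$ is covered by finitely many open balls of radius $\varepsilon_j$ with centres in $V$. Since we always choose the first available element, $v_0,\dots,v_j$ take only finitely many values on $E$. Therefore $\alpha(b(E))\le6c\varepsilon_j$. Taking the largest such $j$, or letting $j\to\infty$ if $\alpha(E)=0$, proves (4).

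Let $D_{n+1}$ be the closed convex hull of $b(f(D_n))$. These sets decrease, and $\alpha(D_{n+1})\le12c\kappa\,\alpha(D_n)$. Their intersection $D$ is non-empty, compact and convex, and $b(f(D))\subseteq D$. Consequently
$$z\mapsto\{z'\in D;\ Az'=f(z)\}\qquad(z\in D)$$
has non-empty convex values. Its graph is closed because $A$ and $f$ are continuous. The Kakutani–Fan theorem [8] gives a fixed point. ∎

**Proposition 4**

Let $A(K)=Y$, and let $r$ be admissible on $K$ with values in $Y$. If $h\in K$ and $Ah=0$, then there are $t_j\to0^+$ and $h_j\to h$ in $K$ such that $A(t_jh_j)+r(t_jh_j)=0$.

**Proof**

By (A3), choose positive $\rho_j,\eta_j\to0$ with $\|r\|<\eta_j\rho_j$ on $K\cap B_{\rho_j}$. Put $t_j=\rho_j/(\|h\|+1)$. For large $j$ we have $3c\eta_j\rho_j\le t_j$. By (A1) and (A2′), Proposition 3 then applies to $f(z)=-r(t_jh+z)$ with $\rho=\eta_j\rho_j$. If $z_j$ is the resulting solution, take $h_j=h+z_j/t_j$. ∎

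**2.3** The converse needs three constructions.

**Proposition 5**

Let $a,a_0,a_1,\dots$ lie in a convex subset $D$ of a Banach space, with $\|a_k-a\|\le t_k:=2^{-k}\delta$. There is a $6$-Lipschitz path $\gamma:[0,\delta]\to D^2$ from $(a,a)$ to $(a_0,a_0)$ such that, for $t_{k+1}\le t\le t_k$, one component of $\gamma(t)$ is $a_k$ or $a_{k+1}$.

**Proof**

On the first half of $[t_{k+1},t_k]$, move linearly from $(a_{k+1},a_{k+1})$ to $(a_{k+1},a_k)$. On the second half, continue to $(a_k,a_k)$. Each move has length at most $3t_k/2$ and takes time $t_k/4$. ∎

Let $\ell_\infty$ be indexed by $0,1,2,\dots$. Let $P\subseteq\ell_\infty$ consist of the sequences with values in $[0,1]$ and at most three non-zero terms.

**Proposition 6**

There is a $248$-Lipschitz mapping $g:\ell_\infty\to P$ with $\|g(p)-p\|\ge1/40$ for all $p$.

**Proof**

For $t\ge0$ put $v(t)_i=(1-|t-i|)_+$. The path $v$ is $1$-Lipschitz. Let $d(p)$ be the distance from $p$ to its range. For $d(p)<1/8$, define
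$$w_i=(p_i-\tfrac14)_+,\qquad\tau(p)=\sum_i i\,w_i\Big/\sum_iw_i.$$
On a ball $\|p-v(t)\|<1/8$, only the weights with $|i-t|<1$ can be non-zero, and their sum exceeds $1/8$. With $n=\lfloor t\rfloor$, we have there $\tau=n+w_{n+1}/(w_n+w_{n+1})$. So $\tau$ is $8$-Lipschitz on that ball, and $|\tau-t|<1$.

Writing $u=40\,d(p)$ and $\tau=\tau(p)$, set
$$g(p)=\begin{cases}v(\tau+3),&0\le u\le1,\\ v((\tau+9-6u)_+),&1\le u\le2,\\ (3-u)\,v((\tau-3)_+)+(u-2)\,v(0),&2\le u\le3,\\ v(0),&u\ge3.\end{cases}$$
The formulae agree where they overlap, and their values lie in $P$. The expression is $1$-Lipschitz in $\tau$ and $6$-Lipschitz in $u$. Thus $g$ is locally, and hence globally, Lipschitz with constant $8+240$.

If $u\ge1$ and $g(p)$ lies on the path $v$, then $\|g(p)-p\|\ge d(p)\ge1/40$. There remain two cases: $u<1$, and $2<u<3$ with $\tau>3$. In either case choose $t$ with $\|p-v(t)\|<1/8$, and let $i$ be an integer nearest to $t$. Then $p_i>3/8$.

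In the first case $\tau+3>t+2$, so $g(p)_i=0$. In the second, $0<\tau-3<t-2$, and again $g(p)_i=0$. In both, $\|g(p)-p\|>3/8$. ∎

The next proposition is the central step. It shows that points of $P$ can be passed through seven copies of $r$ and approximately recovered, although nothing is known about $r$ outside one sequence.

**Proposition 7**

Let $r$ map a convex subset $D$ of a Banach space into a metric space $Z$. Suppose that $D$ contains an infinite sequence of diameter at most $d$ whose images are at mutual distances at least $c>0$. Then there are a $700d$-Lipschitz mapping $\Lambda:P\to D^7$ and a $(2/c)$-Lipschitz mapping $\Pi:Z^7\to\ell_\infty$ such that
$$\|\Pi(r^7(\Lambda(z)))-z\|\le1/50\qquad(z\in P).$$

**Proof**

Let $P_0$ be the countable set of points of $P$ whose coordinates are multiples of $1/50$. Relabel the given sequence as $(a_q)_{q\in P_0}$.

For $m=0,\dots,6$ and $z\in P$, put $\zeta_{mi}=50z_i+(m+\frac12)/7$, and define
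$$q_m(z)_i=\frac{\lfloor\zeta_{mi}\rfloor}{50},\qquad\sigma_m(z)=\min\Big\{1,\ 14\min_i\operatorname{dist}(\zeta_{mi},\mathbb Z)\Big\}.$$
Then $q_m(z)\in P_0$ and $\|q_m(z)-z\|\le1/50$.

If $z_i=0$, each $\zeta_{mi}$ is at distance at least $1/14$ from $\mathbb Z$. For any $i$, the seven numbers $\zeta_{mi}$ are equally spaced modulo $1$, so at most one is at distance less than $1/14$ from $\mathbb Z$. Since $z$ has at most three non-zero coordinates,
$$\sigma_m(z)=1\text{ for at least four values of }m.\tag{5}$$

Define the components of $\Lambda$ by
$$\Lambda_m(z)=a_0+\sigma_m(z)\,(a_{q_m(z)}-a_0).$$
The function $\sigma_m$ is $700$-Lipschitz. If $q_m(z)\ne q_m(z')$, then for some $i$ an integer lies between the two values of $\zeta_{mi}$, and so $\sigma_m(z)+\sigma_m(z')\le700\|z-z'\|$. Together these facts show that $\Lambda$ is $700d$-Lipschitz.

For $y\in Z$, put
$$\Delta(y)=\sum_{q\in P_0}\Big(1-\frac2c\operatorname{dist}(y,r(a_q))\Big)_+\,q.$$
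At most one coefficient is non-zero, and $\Delta(r(a_q))=q$. Each coefficient is $(2/c)$-Lipschitz. If $y$ and $y'$ have non-zero coefficients for different $q$, the triangle inequality bounds the sum of these two coefficients by $(2/c)\operatorname{dist}(y,y')$. Hence $\Delta$ is $(2/c)$-Lipschitz.

Let $\Pi(y_0,\dots,y_6)$ be the coordinatewise median of $\Delta(y_0),\dots,\Delta(y_6)$. It is also $(2/c)$-Lipschitz. By (5), $\Delta(r(\Lambda_m(z)))=q_m(z)$ for at least four $m$. If four of seven numbers lie in an interval, so does their median. This gives the required estimate. ∎

## 3. THE MAIN RESULTS

We begin with the multiplier rule.

**Theorem 1**

Let $x$ be locally optimal. Suppose that either

(a) $K\subseteq N(x,Q)$ is a non-empty open convex cone, and $A$ has closed range;

or

(a′) $K$ is a closed convex cone, $A(K)$ is either all of $Y_3$ or not dense in $Y_3$, and $x+h+u(h)\in Q$ for all small $h\in K$, where $u$ is admissible on $K$ and $u(h)=o(\|h\|)$.

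Suppose also that

(b) $F$ and $G$ are strongly G-differentiable at $x$, with $C$-convex and $S$-convex differentials respectively;

(c) the remainder $r$ in (1) is admissible.

Then there are $\lambda\in C^+$, $\mu\in S^+$ and $\nu\in Y_3^*$ such that

(I) $\lambda(DF(x,h))+\mu(DG(x,h))+\nu(Ah)\le0$ for all $h\in K$;

(II) $(\lambda,\mu,\nu)\ne0$;

(III) $\mu(G(x))=0$.

Conversely, every inadmissible remainder gives rise to a counterexample. No continuity or differentiability is assumed in the next theorem.

**Theorem 2**

Let $r$ be a remainder from $X$ to $Y$ which is not admissible. There is a Lipschitz mapping $\Psi:Y^{14}\times\mathbb R\to X^{14}$, with $\Psi(0,0)=0$, such that the origin is an isolated solution of
$$h=\Psi(r^{14}(h),s^2),\qquad(h,s)\in X^{14}\times\mathbb R.\tag{6}$$

The two theorems solve the Basic Problem.

**Theorem 3**

For an increment hypothesis $\mathcal R$, the following are equivalent.

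(a) Every member of $\mathcal R$ is admissible.

(b) Theorem 1 is true with its assumption (c) replaced by $r\in\mathcal R$.

(c) Whenever (1) holds with $A$ onto and $r\in\mathcal R$, we have $\ker A\subseteq M(x,H^{-1}(e))$.

(d) Whenever (1) holds with $A$ onto and $r\in\mathcal R$, every continuous linear functional with a local minimum on $H^{-1}(e)$ at $x$ vanishes on $\ker A$.

In particular, among increment hypotheses that imply Fréchet differentiability with derivative $A$, there is a weakest one giving the multiplier rule, namely $\mathcal R_0$.

Part (1) of the next theorem is Darbo's theorem [9] applied to a product. Part (2) is its converse.

**Theorem 4**

Let $D$ be a non-empty closed bounded convex subset of a Banach space, $r$ a mapping of $D$ into a metric space $Z$, and $L>0$.

(1) Suppose that $r$ is continuous and $\alpha(r(E))\le\kappa\alpha(E)$ for all $E\subseteq D$, where $\kappa L<1$. Then $\Psi\circ r^n$ has a fixed point for every $n$ and every $L$-Lipschitz $\Psi:Z^n\to D^n$.

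(2) Suppose that $\Psi\circ r^7$ has a fixed point for every $L$-Lipschitz $\Psi:Z^7\to D^7$. Then $r$ is continuous, and $\alpha(r(E))\le(10^6/L)\,\alpha(E)$ for all $E\subseteq D$.

By Proposition 2(c), continuity and differentiability at one point suffice for a real function applied coordinatewise in $\ell_p$, $p<\infty$. In spaces of continuous functions the answer is different.

**Theorem 5**

Let $r$ be a remainder from $X$ to $Y$ which is continuous near $0$ and $o(\|h\|)$, but does not satisfy (2). There are a continuous linear mapping $U:C([0,1],Y)\to C([0,1],X)$ and a $C^1$ curve $\beta$ in $C([0,1],X)$, with $\beta(0)=\beta'(0)=0$, such that the origin is an isolated solution of
$$\xi=U(r\circ\xi)+\beta(s).\tag{7}$$

The constraint (7) has the surjective Fréchet derivative $(\xi,s)\mapsto\xi$, so the multiplier rule fails for the objective $s$. If $r$ does satisfy (2), then so does $\xi\mapsto r\circ\xi$, and Theorem 1 applies for all such $U$ and $\beta$.

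## 4. PROOF OF THE MAIN RESULTS

We prove Theorem 4 before Theorem 2, which depends on it. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $[\frac12,1]$ and to $0$ outside $(\frac38,\frac54)$. The functions $\varphi(t)$ and $\varphi(4t)$ have disjoint supports.

**Proof of Theorem 1**

If $A(K)$ is not dense, some $\nu\ne0$ is non-positive on it, and we take $\lambda=0$, $\mu=0$. We may therefore assume that $A$ is onto in case (a), and that $A(K)=Y_3$ in case (a′).

We first show that, for every $h\in K\cap\ker A$, there are $t_j\to0^+$ and points
$$z_j=x+t_jh+o(t_j)\in Q,\qquad H(z_j)=e.\tag{8}$$
In case (a), apply Proposition 4 with the cone $X$, and use $h\in N(x,Q)$. In case (a′), write
$$H(x+k+u(k))=e+Ak+\tilde r(k),\qquad\tilde r(k)=Au(k)+r(k+u(k)).$$
The mapping $\tilde r$ is continuous near $0$ in $K$. It satisfies (A3), since $\|k+u(k)\|\le2\|k\|$ for small $k$. For subsets $E$ of $K$ in a sufficiently small ball,
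$$\alpha(\tilde r(E))\le\big(\varepsilon\|A\|+\varepsilon(1+\varepsilon)\big)\alpha(E).$$
So $\tilde r$ is admissible on $K$, and Proposition 4 gives (8).

Now consider
$$W=\{(DF(x,h)-y_1,\ G(x)+DG(x,h)-y_2,\ Ah);\ h\in K,\ y_1\in\operatorname{int}C,\ y_2\in\operatorname{int}S\}.$$
This set is convex by (b). It is also open. A small change in the third coordinate is produced by a small change of $h$ within $K$, by the open mapping theorem in case (a) and by (3) in case (a′). Since the differentials are continuous, the remaining changes can be absorbed in $y_1$ and $y_2$.

Suppose that $0\in W$. Then some $h\in K\cap\ker A$ has $DF(x,h)\in\operatorname{int}C$ and $G(x)+DG(x,h)\in\operatorname{int}S$. For large $j$, the points (8) satisfy $F(z_j)-F(x)\in\operatorname{int}C\subseteq C\setminus\{0\}$ and
$$G(z_j)=(1-t_j)G(x)+t_j\Big[G(x)+\frac{G(z_j)-G(x)}{t_j}\Big]\in S.$$
This contradicts local optimality.

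Hence some non-zero continuous functional $(\lambda,\mu,\nu)$ is negative on $W$. Multiplying $y_1$ and $y_2$ by large positive numbers shows that $\lambda\in C^+$ and $\mu\in S^+$. Letting $h,y_1,y_2$ tend to $0$ gives $\mu(G(x))\le0$, and (III) follows because $G(x)\in S$. Letting only $y_1,y_2$ tend to $0$ gives (I). ∎

**Proof of Theorem 4**

In (1), $\Psi\circ r^n$ is continuous and multiplies $\alpha$ by at most $\kappa L<1$. Darbo's theorem states that such a self-mapping of a non-empty closed bounded convex set has a fixed point.

For (2), suppose first that $r$ is discontinuous at $a$. There is $c>0$ such that points whose images are at distance at least $c$ from $r(a)$ occur arbitrarily near $a$. Put $\delta=cL/6$, and choose such points $a_k$ with $\|a_k-a\|\le2^{-k}\delta$. With $\gamma$ from Proposition 5, define
$$\Phi(y_1,y_2)=\gamma(t),\qquad t=\delta\Big(1-\frac1c\max_{i=1,2}\operatorname{dist}(y_i,r(a))\Big)_+.$$
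This mapping is $L$-Lipschitz.

Suppose that $w=\Phi(r^2(w))$, and let $t$ be the corresponding value above. If $t>0$, one component of $w=\gamma(t)$ is some $a_k$, and the formula gives $t=0$. If $t=0$, then $w=(a,a)$, and the formula gives $t=\delta$. So $\Phi\circ r^2$ has no fixed point. Adding five constant components contradicts the assumption. Thus $r$ is continuous.

Next suppose that $\alpha(r(E))>\kappa\alpha(E)$ for some $E$, where $\kappa=10^6/L$. By (∗), Proposition 7 applies with $d=2c/\kappa$. Take $g$ from Proposition 6 and put
$$\Psi=\Lambda\circ g\circ\Pi.$$
Its Lipschitz constant is at most $700d\cdot248\cdot2/c=694400/\kappa<L$.

By assumption, $\Psi\circ r^7$ has a fixed point $w$. Put $p=\Pi(r^7(w))$. Then $w=\Lambda(g(p))$, and Proposition 7 gives $\|p-g(p)\|\le1/50$. This contradicts Proposition 6. ∎

**Proof of Theorem 2**

Suppose first that (A1) or (A2) fails. Let $r$ be defined on $B_\delta$, and put $D_k=B_{2^{-k}\delta}$. Then either $r$ is discontinuous on every $D_k$, or, by Proposition 1, there is $\kappa>0$ such that every $D_k$ contains a set $E$ with $\alpha(r(E))>\kappa\alpha(E)$.

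In either case Theorem 4(2) gives a single constant $L$ and $L$-Lipschitz mappings $\Psi_k:Y^7\to D_k^7$, $k\ge0$, such that $\Psi_k\circ r^7$ has no fixed point. For $y,y'\in Y^7$ and $t\in\mathbb R$, put
$$\Psi(y,y',t)=\Big(\sum_{k\text{ even}}\varphi(2^kt)\Psi_k(y),\ \sum_{k\text{ odd}}\varphi(2^kt)\Psi_k(y')\Big).$$
Each sum has at most one non-zero term. Since $\|\Psi_k\|\le2^{-k}\delta$, we have $\|\Psi(y,y',t)\|\le\frac83\delta|t|$. Moreover $\Psi$ is Lipschitz, with constant $L$ in $(y,y')$ and $\delta\max|\varphi'|$ in $t$.

If $0<|s|\le1$, then $\varphi(2^ks^2)=1$ for some $k\ge0$. One of the two blocks of (6) is then the fixed point equation for $\Psi_k\circ r^7$, which has no solution. If $s=0$, equation (6) gives $h=0$.

Now suppose that (A3) fails. There are $\varepsilon,\delta>0$ and points $a_k$ with
$$\|a_k\|\le2^{-k}\delta,\qquad\|r(a_k)\|\ge\varepsilon2^{-k}\delta\qquad(k\ge0).$$
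The path of Proposition 5, with $a=0$, satisfies $\|r^2(\gamma(t))\|\ge\varepsilon t/2$ on $[0,\delta]$. Define a Lipschitz mapping on $Y^2\times\mathbb R$ by
$$\Phi(y,\sigma)=\gamma\big(\min\{\delta,\ (4/\varepsilon)\|y\|+|\sigma|\}\big).$$
If $h=\Phi(r^2(h),s^2)$, then $h=\gamma(t)$ with $t\ge\min\{\delta,2t+s^2\}$. So either $(h,s)=(0,0)$ or $h=(a_0,a_0)$. Since $r(a_0)\ne0$, we have $a_0\ne0$, and the origin is isolated. Adding twelve zero components gives $\Psi$. ∎

**Proof of Theorem 3**

Assertion (a) implies (b) by Theorem 1, and (c) by Proposition 4. Clearly (c) implies (d).

To derive (d) from (b), take $F$ to be the given functional, $C=(-\infty,0]$, $S=[0,\infty)$, $G\equiv1$ and $Q=K=X$. Then $\mu=0$ and $\lambda F+\nu\circ A=0$. Since $A$ is onto, (II) forces $\lambda\ne0$.

Finally, suppose that some $r\in\mathcal R$ is not admissible, and take $\Psi$ from Theorem 2. By (R1) and (R2), the remainder $(h,s)\mapsto(r^{14}(h),s^2)$ belongs to $\mathcal R$. By (R3), so does its composition with $-\Psi$. Thus
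$$H(h,s)=h-\Psi(r^{14}(h),s^2)$$
has the form (1), with remainder in $\mathcal R$ and surjective linear part $A(h,s)=h$. The origin is isolated in $H^{-1}(0)$, so the functional $s$ has a local minimum there. It does not vanish on $\ker A$, so (d) fails.

The last assertion of the theorem follows from Proposition 2. ∎

**Proof of Theorem 5**

Let $\varepsilon>0$ be such that (2) fails on every ball. Choose $\delta$ so that, on $B_\delta$, $r$ is continuous and $\|r(z)\|\le\varepsilon\|z\|/8$. For $k\ge0$, put $\rho_k=4^{-k}\delta$ and choose $a_k,b_k\in B_{\rho_k}$ with
$$\|r(b_k)-r(a_k)\|>\varepsilon\|b_k-a_k\|.$$
Write $b_k-a_k=d_kv_k$, where $\|v_k\|=1$ and $0<d_k\le2\rho_k$. The Hahn–Banach theorem gives a linear $U_k:Y\to\mathbb Rv_k$ with $\|U_k\|\le2/\varepsilon$ and $U_k(r(b_k)-r(a_k))=2d_kv_k$.

The mapping $z\mapsto z-U_kr(z)$ sends a point $a_k+tv_k\in B_\delta$ to a point $a_k+\psi_k(t)v_k$, where
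$$|\psi_k(t)-t|\le(\rho_k+|t|)/4,\qquad\psi_k(d_k)-\psi_k(0)=-d_k.\tag{9}$$
There is no continuous function $t(w)$ on $[-3\rho_k,3\rho_k]$ with $\psi_k(t(w))=w$. Indeed, such a function would be injective, and the first relation in (9) would give $t(-3\rho_k)<0$ and $t(3\rho_k)>2\rho_k$. Then $\psi_k$ would be increasing on $[0,d_k]$, contrary to the second relation.

Let $I_k=[4^{-k}/2,4^{-k}]$. Choose a continuous $w_k:[0,1]\to[-3\rho_k,3\rho_k]$ that maps $I_k$ affinely onto this interval. Define
$$(U\eta)(\tau)=\sum_k\varphi(4^k\tau)\,U_k(\eta(\tau)-\eta(0)),$$
$$\beta(s)(\tau)=\sum_k\varphi(2^k|s|)\,\varphi(4^k\tau)\,(a_k+w_k(\tau)v_k).$$
In each sum the terms have disjoint supports in $\tau$. The function $U\eta$ is continuous, including at $0$, and $\|U\|\le4/\varepsilon$. The $k$-th term of $\beta$ has norm $O(4^{-k})$ and derivative $O(2^{-k})$. So $\beta$ is $C^1$, with $\beta(0)=\beta'(0)=0$.

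Let $(\xi,s)$ solve (7) with $\|\xi\|\le\delta$ and $|s|\le1$. Then $\xi(0)=0$. If $s\ne0$, choose $k$ with $\varphi(2^k|s|)=1$. On $I_k$ the equation reads
$$\xi(\tau)-U_kr(\xi(\tau))=a_k+w_k(\tau)v_k.$$
This puts $\xi(\tau)$ on the line $a_k+\mathbb Rv_k$ and produces a function $t(w)$ of the kind just excluded. Hence $s=0$. The equation now gives $\|\xi(\tau)\|\le\|\xi(\tau)\|/4$ for all $\tau$, so $\xi=0$. ∎

## 5. CONCLUDING REMARKS

Rigby [5] replaced the continuous differentiability of $H$ assumed by Bazaraa and Goode [10] with strong differentiability. Theorem 1 uses her formulation of the problem, with the multiplier inequality stated on $K$. Alternative (a′) is a version of Boltyanskii's tents [11].

The sufficiency proof combines familiar ideas. When $K=X$ and $A$ has a continuous linear right inverse, Proposition 3 is essentially Darbo's theorem. Compact perturbations of arbitrary linear surjections have been treated by continuous selections; see, for instance, Ricceri [12]. The estimate (4) is what allows us to dispense with both restrictions. The class $\mathcal R_0$ is larger than the class of sums of a strongly differentiable and a compact remainder. If all $\varphi_i$ in Proposition 2(c) are equal, testing on multiples of the unit vectors shows that such a decomposition forces their common value to satisfy (2).

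We regard Theorems 2, 3 and 4(2) as the main contribution, and know of no earlier converse of this kind. Individual Lipschitz counterexamples can be built from the mappings without approximate fixed points of Benyamini and Sternfeld [13] and Lin and Sternfeld [14]. Proposition 6 is a version of the construction in [14], which develops Klee's shift along a ray [15]. The new difficulty is to obtain such a mapping from a prescribed remainder whose behaviour is known only on a sequence. Proposition 7 overcomes it by means of shifted grids, most of which are accurate at any given point, a device due to Kolmogorov and Ostrand [16].

Theorem 4(2) is false with one copy in place of seven. Let $D$ be the unit ball of $\ell_2$, with unit vectors $e_j$, and put
$$r(z)=\sum_j(1-2\|z-e_j\|)_+\,e_j.$$
This mapping fixes the non-compact set $\{e_j\}$, and its range is $Z=\bigcup_j[0,e_j]$. Nevertheless, $\Psi\circ r$ has a fixed point for every continuous $\Psi:Z\to D$. It suffices to find one for $r\circ\Psi$. If $0$ is not fixed, the $j$-th coordinate of $r(\Psi(0))$ is positive for some $j$. The $j$-th coordinate of $r(\Psi(te_j))$ then equals $t$ for some $t\in(0,1]$, and $te_j$ is fixed. We have not determined the least number of copies or the best constant.

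Finally, Theorem 3 concerns only hypotheses satisfying (R1)–(R3). Assumptions that tie the remainder to the particular operator $A$ fall outside it. These include Graves's condition with a fixed Lipschitz constant [4], and the uniform right invertibility of nearby derivatives used by Ekeland [17] and by Ekeland and Séré [18].
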